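# The Population of Self-Creating Random Walks under Pac-Man Attacks: Sharp Bounds on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk (RW)-based learning needs little communication, but a malicious "Pac-Man" node can stop it by terminating the walks that visit. The Create-If-Late (CIL) algorithm of Chen, Parag, Bhagat and El Rouayheb replaces lost walks, and its cost is the number $Z_t$ of active walks. Their main theorem states that $Z_t$ is almost surely bounded. They also prove $\sup_t\mathbb E[Z_t]=O(qN^2/\zeta)$ on the complete graph with $N$ nodes, where $q$ and $\zeta$ are the creation and termination probabilities.

We correct the first statement and sharpen the second. (i) The running maximum of $Z_t$ grows almost surely as $\Theta(\sqrt{\log t})$, and we find the exact constant on the complete graph. (ii) With uniform sampling, the expected peak is $O(N\log(N/\zeta))$ on every connected graph, for any thresholds and any number of Pac-Man nodes. (iii) A deterministic equation bounds the mean number of walks at each node from both sides. For a fixed threshold, it gives the order of the peak on every regular graph, and the leading constant on the complete graph and for lazy walks on vertex-transitive graphs.

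## I. Introduction

In RW-based decentralized learning, a model travels through a network and is updated by each node it visits. Only the nodes holding a walk transmit, so the communication load is the number of active walks. This economy is also a weakness, since a node that silently discards some of its visitors eventually removes every walk.

Chen, Parag, Bhagat and El Rouayheb [1] proposed CIL as a defense against this Pac-Man attack. A benign node that has seen no walk for too long starts a new one, which rules out permanent extinction. The remaining question is how many walks the rule produces. Theorem 1 of [1] asserts that $\limsup_t Z_t<\infty$ almost surely. Theorem 2 of [1] bounds the expected peak by $\max\{z_0,qN^2/\zeta\}$ on the complete graph, where $z_0$ is the initial population. Tighter, graph-dependent bounds are left there as an open problem.

Both arguments in [1] allow every benign node to create in every slot. They therefore ignore the feedback that regulates CIL: in a crowded network, nodes are rarely late. We quantify this feedback without assuming that the walks are independent or well mixed.

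### A. Contributions

(i) **The almost sure growth rate.** Theorem 1 of [1] is false whenever the benign nodes form a connected graph with at least three nodes. We prove that the running maximum has order exactly $\sqrt{\log t}$. We also give a bound, valid at all times with high probability, that does not depend on the topology or on the attack parameters (Theorem 1).

(ii) **A near-linear peak on every graph.** For uniform sampling, we replace the quadratic bound for the complete graph by an $O(N\log(N/\zeta))$ bound for all connected graphs (Theorem 2).

(iii) **Matching lower bounds and leading constants.** We bound the mean occupancy of every node from both sides by the solution of one equation (Theorem 3). On regular graphs, this determines the peak in terms of hitting times (Corollary 1).

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\log^+x=\max\{\log x,0\}$. Logarithms are natural. Vectors indexed by nodes are row vectors, inequalities between them are entrywise, and $|f|=\sum_u f(u)$.

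### B. Related Work

The Pac-Man attack was introduced in [2], together with a duplication rule. An earlier duplication rule, DecAFork, was designed for sudden failures [3]. The follow-up [4] combines duplication with CIL and evaluates the combination numerically. To our knowledge, the bounds in [1] are the best previous ones for the CIL population.

The closest probabilistic work is by Birkner and Sun [5]. They study walks on $\mathbb Z$ that are added at the origin while it is empty. They show that a Poisson ansatz, which leads to a semilinear heat equation, correctly predicts growth of order $\sqrt t\log t$. Krapivsky and Stefanovic [6] study a similar point source. Our equation (2) is a stationary form of that ansatz, and the idea of comparing the system with a Poisson-like population is also in [5]. Those works concern one source on a lattice. Here there are many interacting sources, with timers and termination, on an arbitrary graph.

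We use two classical tools: an exponential supermartingale of the kind used by Freedman [7], and the maximum principle for Markov chains. The marking rule of Appendix A connects them.

## II. Problem Formulation

### A. Graph and Random Walks

The network is a connected undirected graph on $\mathcal V=[N]$. Each RW moves according to a stochastic matrix $P$. For $u\ne v$, we have $P_{uv}>0$ exactly when $u$ and $v$ are adjacent. The stationary distribution is $\pi$, and we set $N_\pi=1/\min_u\pi_u$. Thus $N_\pi=N$ when $\pi$ is uniform.

Three symmetric matrices serve as examples.

- The *Metropolis walk* has $P_{uv}=1/\max\{\deg u,\deg v\}$ on edges, with the remaining mass on the diagonal. On a regular graph it is the simple random walk.
- The *lazy walk* on a regular graph stays put with probability $1/2$ and otherwise takes a simple random walk step.
- The *uniform walk* on the complete graph has $P_{uv}=1/N$ for all $u,v$, as in [1, Theorem 2].

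### B. Threat Model: The Pac-Man Attack

Node $v$ has a termination probability $\zeta_v\in[0,1]$. At the end of each slot, a RW at $v$ is terminated with probability $\zeta_v$, and is otherwise forwarded according to $P$. All these choices are independent.

The benign nodes form the set $\mathcal B=\{v:\zeta_v=0\}$, and the others are Pac-Man nodes. Both sets are nonempty. We write $\zeta=\max_v\zeta_v$. If there is only one Pac-Man, it is node $1$.

### C. Measures of the Population

Let $\eta_t(u)$ be the number of RWs at $u$ in slot $t$, and let $Z_t=|\eta_t|$. The initial configuration $\eta_0$ is fixed and arbitrary, with $|\eta_0|=z_0$. We study the running maximum, the expected peak and the long-run mean:
$$M_t=\max_{s\le t}Z_s,\qquad \bar Z^\star=\sup_{t\ge0}\mathbb E[Z_t],\qquad \underline Z=\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E[Z_s].$$
Clearly $\underline Z\le\bar Z^\star$.

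## III. The Create-If-Late Algorithm

### A. The Algorithm

Each benign node has an integer threshold $A_u\ge0$. Put $a_u=A_u+1$ and $a=\max_u a_u$.

Node $u\in\mathcal B$ is *late* in slot $t$ if $t\ge a_u$, no RW was at $u$ in slots $t-A_u,\dots,t-1$, and none arrives in slot $t$. A late node creates a RW with probability $q\in(0,1]$, independently of everything else. The new RW is at $u$ in slot $t$ and is counted in $\eta_t$.

This is Algorithm 1 of [1], unchanged. Two creations at $u$ are always at least $a_u$ slots apart.

### B. Main Results

The table summarizes the results for fixed $z_0$ and a fixed common threshold $A$. The last three rows have one Pac-Man. The quantity $T_u$ is the expected remaining lifetime of a RW forwarded by $u$.

| Setting | In [1] | Here |
|---|---|---|
| $M_t$, fixed graph (Assumption 1) | claimed bounded | $\Theta(\sqrt{\log t})$ a.s. |
| $\bar Z^\star$, Metropolis walk, any graph | no explicit bound | $O(N\log(N/\zeta))$ |
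| $\bar Z^\star$, any regular graph | no explicit bound | $\Theta\big(z_0+\sum_u\log(1+qT_u)\big)$ |
| $\bar Z^\star$, complete graph, $qN/\zeta\to\infty$ | $O(qN^2/\zeta)$ | $(1+o(1))\frac{N}{A+1}\log\frac{qN}{\zeta}$ |
| $\bar Z^\star$, lazy ring, $A=1$, fixed $q,\zeta$ | no explicit bound | $(\frac43+o(1))N\log N$ |

## IV. Preliminaries: Notations, Definitions, and Assumptions

**Definition 1 (Lifetimes).** Let $Q_{uv}=(1-\zeta_u)P_{uv}$. Its spectral radius $\alpha$ is less than $1$, because $P$ is irreducible and $\zeta>0$. Define
$$G=\sum_{k\ge0}Q^k,\qquad H_u=\sum_vG_{uv},\qquad T_u=\sum_vP_{uv}H_v .$$
Thus $H_u$ is the expected number of active slots of a RW started at $u$. We have $H_u=1+(1-\zeta_u)T_u$ and $T_u\ge1$. We also set
$$\varphi_u=\log(1+qT_u),\qquad \Phi=\sum_{u\in\mathcal V}\varphi_u .$$

*Remark 1.* Suppose that $P$ is symmetric and there is one Pac-Man. Let $K_u$ be the expected first positive time at which the chain $P$, started at $u$, is at node $1$. Then $T_u=K_u+(1-\zeta)T_1$ and $K_1=N$. Hence
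$$T_1=N/\zeta,\qquad T_u=K_u+(1-\zeta)N/\zeta. \tag{1}$$

**Definition 2 (Excessive vectors).** A vector $f\ge0$ is *excessive* if $fQ\le f$. The vector $w=N_\pi\pi$ is excessive, since $wQ\le wP=w$. It satisfies $w\ge1$ and $|w|=N_\pi$.

**Definition 3 (Mean-field profile).** For $u\in\mathcal B$, let $r_k(u)$ be the probability that a RW at $u$ is not at $u$ in any of the next $k$ slots. A terminated RW is at no node, and $r_0(u)=1$. Put
$$R_u=\sum_{k=0}^{A_u}r_k(u)\in[1,a].$$
Let $\Psi(f)(u)=qe^{-R_uf(u)}$ for $u\in\mathcal B$, and $\Psi(f)(u)=0$ otherwise. The *profile* $\rho\ge0$ is the solution of
$$\rho=\rho Q+\Psi(\rho). \tag{2}$$
Lemma 3 shows that it exists and is unique. It is excessive, and $\rho=\Psi(\rho)G$.

**Definition 4 (Dispersion).** For an integer $\tau\ge a$, let $h_\tau$ be the maximum, over $x\in\mathcal V$ and $u\in\mathcal B$, of the probability that a RW at $x$ in slot $0$ is at $u$ in some slot of $[\tau-A_u,\tau]$.

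The next two assumptions are used only where they are named.

**Assumption 1.** The benign nodes induce a connected subgraph, and there are at least three of them.

With one Pac-Man and $N\ge4$, this follows from the robust connectivity assumed throughout [1].

**Assumption 2.** For some $\delta\in(0,1]$, we have $(Q^2)_{xu}\ge\delta Q_{xu}$ for all $x\in\mathcal V$ and $u\in\mathcal B$.

Lazy walks satisfy this with $\delta=1/2$. So does the uniform walk with one Pac-Man, for which $Q^2=(1-\zeta/N)Q$.

## V. Population Growth with Pac-Man

We first describe the population along a single run of the algorithm.

**Theorem 1.** *The CIL algorithm has the following properties.*

*(a) For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$Z_t\le z_0+3N_\pi\Big(1+\log\frac{4Nt^2}{\varepsilon}\Big)\quad\text{for all }t\ge1 .$$

*(b) Let $\nu=\sum_{u\in\mathcal B}1/a_u$, and let $p_{\min}$ be the smallest positive entry of $P$. Under Assumption 1, almost surely,*
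$$\sqrt{\frac{2}{a\log(1/p_{\min})}}\le\liminf_{t\to\infty}\frac{M_t}{\sqrt{\log t}}\le\limsup_{t\to\infty}\frac{M_t}{\sqrt{\log t}}\le\sqrt{\frac{2\nu}{\log(1/\alpha)}} .$$

*(c) For the uniform walk with $N\ge3$, one Pac-Man and a common threshold, almost surely,*
$$\lim_{t\to\infty}\frac{M_t}{\sqrt{\log t}}=\sqrt{\frac2{a\kappa}},\qquad \kappa=\min_{1\le k\le N-1}\frac1k\log\frac{N}{N-k-\zeta}.$$
*A term with zero denominator is read as $+\infty$.*

*Proof.* (Roadmap) Creating $n$ walks takes order $n$ slots. Keeping all of them alive over that time has probability $e^{-\Omega(n^2)}$. Conversely, from any state, with probability $e^{-O(n^2)}$ the walks survive and avoid a fixed set of nodes until the population reaches $n$. Borel–Cantelli then gives (b) and (c). Part (a) uses the marking rule of Appendix A. The full proof is in Appendix B. ∎

*Remark 2.* Part (b) gives $\limsup_tZ_t=\infty$ almost surely, contrary to [1, Theorem 1]. The Lyapunov function in [1, Appendix A] equals $Z_t$ when $\mathbb E[Z_t]$ exceeds a fixed level, and is constant otherwise. In the second case, its convergence says nothing about $Z_t$. The practical conclusion of [1], that CIL does not flood the network, holds in the form of Theorems 1 and 2.

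## VI. Peak Population on General Graphs

We now turn to the dependence of the mean population on the network.

**Theorem 2.** *For any thresholds and any set of Pac-Man nodes, the following bounds hold.*

*(a) For every $P$,*
$$\bar Z^\star\le z_0+N_\pi\Big(2+\log^+\Big(\frac q{N_\pi}\sum_{u\in\mathcal B}H_u\Big)\Big).$$

*(b) For every symmetric $P$,*
$$\bar Z^\star\le z_0+\min\{8\Phi,\ \Phi+2N\}.$$

*(c) For the Metropolis walk on any connected graph,*
$$\bar Z^\star\le z_0+2N+N\log\big(1+q(6N^2+N/\zeta)\big).$$

*Proof.* (Roadmap) We mark a new RW if the mean occupancy generated at its birthplace by earlier marked RWs is below a barrier. A maximum principle keeps that occupancy close to or below the barrier everywhere, on every sample path. An unmarked RW is created only if a node is empty although this mean occupancy is high, which is exponentially unlikely. The full proof is in Appendix C. ∎

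The next theorem bounds the occupancy of each node from both sides. It needs neither symmetry nor reversibility.

**Theorem 3.** *Let $\rho$ be the solution of (2).*

*(a) For all $t$, we have $\mathbb E[\eta_t]\le\eta_0Q^t+(2a+e)\rho$.*

*(b) Let $\bar\eta$ be any limit point of $\frac1t\sum_{s=1}^t\mathbb E[\eta_s]$. For every $c\ge0$ and every $\tau\ge a$ with $h_\tau<1$,*
$$\rho\le\Big(\frac1{1-h_\tau}+(1+qa\tau)e^{-c}\Big)\bar\eta+cw .$$

*(c) Under Assumption 2, for all $t$ and all $\varepsilon\in(0,1]$,*
$$\mathbb E[\eta_t]\le\eta_0Q^t+(1+\varepsilon)\rho+\big(a\delta^{-a}+1+\log(1/\varepsilon)\big)w .$$

*Proof.* (Roadmap) Parts (a) and (c) use barriers built from $\rho$. For (c), we show that a mean occupancy above the barrier must have been near the barrier throughout the timer window. For (b), we observe that if no old RW visits a node during its window, then either the node is late or a recently created RW visits it. Both outcomes can be charged to creations. The full proof is in Appendix D. ∎

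With $c=0$, parts (a) and (b) determine $\bar\eta(u)$ up to a factor that depends only on $a$ and on a time $\tau$ with $h_\tau\le1/2$. On large regular graphs this time is bounded, and the result becomes explicit.

**Corollary 1.** *Suppose there is one Pac-Man and a fixed common threshold $A$. Let $P$ be the simple or lazy walk on a connected regular graph, or the uniform walk. Let $N\to\infty$, allowing $q$, $\zeta$ and $z_0$ to depend on $N$.*

*(a) We have $\underline Z=\Theta(\Phi)$ and $\bar Z^\star=\Theta(z_0+\Phi)$, with constants depending only on $A$. If $q$ is bounded away from $0$, then $\Phi=\Theta(N\log(N/\zeta))$.*

*(b) If $\Phi/N\to\infty$ and $z_0=o(\Phi)$, then*
$$(1-o(1))\frac{\Phi}{A+1}\le\underline Z\le\bar Z^\star\le(1+o(1))\Phi .$$

*(c) In the setting of (b), suppose that $P$ is lazy or uniform. Suppose also that $A\le1$ or the graph is vertex-transitive. Then both $\underline Z$ and $\bar Z^\star$ equal*
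$$\frac{1+o(1)}{R}\sum_{u\in\mathcal V}\log(1+qT_u),$$
*where $R$ is the expected number of distinct nodes that the chain $P$ visits in $A+1$ consecutive slots.*

*Proof.* (Roadmap) We estimate $|\rho|$ in terms of $\Phi$ and bound $h_\tau$ by return probabilities. The full proof is in Appendix E. ∎

*Remark 3 (Complete graph).* For the uniform walk, (1) gives $\Phi=N\log(1+qN/\zeta)$, and $R=A+1-o(1)$. Take $q=N^{-x}$ with $\zeta$ and $z_0$ fixed. The peak is $\Theta(N\log N)$ for $0\le x<1$, and $\Theta(N^{2-x})$ for $1\le x\le2$. The bound $O(N^{2-x})$ of [1, Corollary 1] is therefore tight only for $x\ge1$.

*Remark 4 (Ring).* At distance $k$ from the Pac-Man, $K_u=k(N-k)$ for the simple walk, and twice that for the lazy walk. For fixed $\zeta$, this gives $\Phi=\Theta(N\log(1+qN^2))$. A bounded peak thus requires $q=O(N^{-3})$, compared with $q=O(N^{-2})$ on the complete graph. If $q$ is also fixed, then $\Phi=(2+o(1))N\log N$. The lazy walk with $A=1$ has $R=3/2$, which yields the constant $4/3$ in Section III-B.

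## VII. Comparison with Simulations

Table I of [1] reports simulated peaks on the complete graph with $N=100$ and $A=\zeta=z_0=1$. For the uniform walk with these parameters, $\rho$ takes a common value $y$ on the benign nodes. Equation (2) becomes $ye^{1.99y}=100q$, with $|\rho|=99.99\,y$.

| | $q=1$ | $q=1/N$ | $q=1/N^2$ |
|---|---|---|---|
| Bound $qN^2/\zeta$ of [1] | 10000 | 100 | 1 |
| Simulated peak in [1] | 205.3 | 45.2 | 1.13 |
| Total mass of $\rho$ | 197 | 42.7 | 0.98 |

We ran no new simulations. The agreement is closer than our theorems guarantee at this network size.

## VIII. Conclusion

The CIL population is not almost surely bounded, but its records grow only as $\sqrt{\log t}$. With uniform sampling, its mean is at most logarithmic per node on every graph, and this order is attained on every regular graph when $q$ and $A$ are fixed.

Three refinements remain open. We found the constant in the $\sqrt{\log t}$ law only on the complete graph. For simple walks, Corollary 1 fixes the leading constant only within a factor $A+1$. Our upper and lower bounds need not match when the thresholds grow with $N$. We have not examined the convergence results of [1].

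## Appendix A: Marked Random Walks

**Roadmap.** We label some of the created RWs, for the analysis only. We then show that they obey Poisson-type bounds, even though their creation times depend on the whole system.

**Definition 5 (Marking rule).** A *marking rule* decides, from the history up to slot $t-1$, whether a RW created at $u$ in slot $t$ is marked. Initial RWs are never marked. Let $b_t(u)\in\{0,1\}$ indicate a marked creation at $u$ in slot $t$. Define the random vectors
$$m_0=0,\qquad m_t^-=m_{t-1}Q,\qquad m_t=m_t^-+b_t .$$
For $u\in\mathcal B$ and $t\ge a_u$, put
$$\Lambda_t(u)=m_t^-(u)+\sum_{k=1}^{A_u}r_k(u)\,m_{t-k}(u)\ \ge\ m_t^-(u).$$
Let $Z_t^{\mathrm m}$ be the number of marked RWs active in slot $t$.

Let $\beta_t(u)$ be the probability that $u$ creates a RW in slot $t$, with $\beta_t=0$ for $t\le0$. Then
$$\mathbb E[\eta_t]=\mathbb E[\eta_{t-1}]Q+\beta_t. \tag{3}$$

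**Lemma 1.** *Every marking rule has the following properties.*

*(i) $\mathbb E\big[2^{Z^{\mathrm m}_t}e^{-|m_t|}\big]\le1$.*

*(ii) For $u\in\mathcal B$, $t\ge a_u$ and real $y$,*
$$\Pr\big(u\text{ creates in slot }t,\ \Lambda_t(u)\ge y\big)\le qe^{-y}.$$

*(iii) If in every slot each node $u$ creates an unmarked RW with probability at most $\sigma(u)$, then*
$$\mathbb E[\eta_t]\le\eta_0Q^t+\mathbb E[m_t]+\sigma G.$$

*Proof.* Fix $t$ and $x\ge0$, with the convention $0^0=1$. For each $v\in\mathcal B$ and $s\le t$, fix an event determined by the path, over slots $s,\dots,t$, of a RW started at $v$ in slot $s$. For a marked RW $j$ created at $(v,s)$, let $I_j$ be the indicator of this event. Let $p_j$ be its probability for a single RW, so that $p_j$ depends only on $(v,s)$.

For $s\le\ell\le t$, let $Y_j(\ell)$ be $e^{(1-x)p_j}$ times the conditional mean of $x^{I_j}$ for a single RW, given its path up to slot $\ell$. Let $Y(\ell)$ be the product of the $Y_j(\ell)$ over the marked RWs created by slot $\ell$.

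Given the history, the existing RWs take independent steps, and each step preserves the conditional mean of its own factor. Each marked creation then multiplies the product by
$$e^{(1-x)p_j}\big(1+(x-1)p_j\big)\in[0,1].$$
So $Y$ is a supermartingale with $Y(0)=1$. At $\ell=t$, this gives
$$\mathbb E\Big[x^{\sum_jI_j}\,e^{(1-x)\sum_jp_j}\Big]\le1. \tag{4}$$

For (i), take $x=2$ and the event that the RW is active in slot $t$. Then $\sum_jp_j=|m_t|$.

For (ii), take $x=0$. For $s=t$, use the empty event. For $s<t$, use the event that the RW is at $u$ in some slot of $[t-A_u,t]$. Splitting according to the last such slot gives
$$p_j=\sum_{k=0}^{A_u}(Q^{t-k-s})_{vu}\,r_k(u),$$
where negative powers are read as zero. Hence $\sum_jp_j=\Lambda_t(u)$. If $u$ is late in slot $t$, all the $I_j$ vanish. So (4) yields $\mathbb E[\mathbf 1\{u\text{ late in slot }t\}e^{\Lambda_t(u)}]\le1$. Markov's inequality and the independence of the creation coin give (ii).

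For (iii), insert $\beta_s\le\mathbb E[b_s]+\sigma$ into (3) and iterate. ∎

## Appendix B: Proof of Theorem 1

**Roadmap.** Part (a) uses a slowly rising barrier. For (b) and (c), we bound the probability of reaching level $n$ from above and from below. In those two steps, the constants in $O(\cdot)$ may depend on the system, but not on $n$, the time or the history.

### A. Proof of Part (a)

Let $\theta_t=\log(4Nt^2/\varepsilon)$. Mark a RW created at $u$ in slot $t$ exactly when $m_t^-(u)\le\theta_t$.

We claim that $m_t\le(\theta_t+1)w$ for all $t\ge1$. By induction, $m_t^-\le(\theta_t+1)w$, because $w$ is excessive and $\theta_t$ increases. At a marked creation, $m_t(u)\le\theta_t+1\le(\theta_t+1)w(u)$. This proves the claim, so $|m_t|\le N_\pi(\theta_t+1)$.

By Lemma 1(ii), an unmarked creation occurs in slot $t$ with probability at most $Ne^{-\theta_t}$. By Lemma 1(i),
$$\Pr\big(Z^{\mathrm m}_t\log2\ge N_\pi(\theta_t+1)+\theta_t\big)\le e^{-\theta_t}.$$
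Since $\sum_{t\ge1}(N+1)e^{-\theta_t}\le\varepsilon$, with probability at least $1-\varepsilon$ none of these events occurs. In that case, for all $t\ge1$,
$$Z_t\le z_0+\frac{(N_\pi+1)(\theta_t+1)}{\log 2}\le z_0+3N_\pi(\theta_t+1).$$

### B. Upper Bounds in Parts (b) and (c)

For each pair $(u,s)$, sample in advance an independent path, including its termination, to be used if $u$ creates in slot $s$.

Call a set $J=\{(u_i,s_i)\}_{i=1}^n$ *admissible* if $a_{u_i}\le s_i\le t$ and any two pairs at the same node $u$ are at least $a_u$ slots apart. Its *ages* are $\ell_i=t-s_i$. Let $E_J$ be the event that all these creations occur and that all $n$ walks are active in slot $t$. If $Z_t\ge z_0+n$, then $E_J$ holds for some admissible $J$.

Suppose that, for some $\gamma,\lambda>0$ and every admissible $J$,
$$\Pr(E_J)\le\exp\Big(-\gamma n^2-\lambda\sum_i\ell_i+O(n)\Big). \tag{5}$$
We have $\sum_Je^{-\lambda\sum_i\ell_i}\le\big(N/(1-e^{-\lambda})\big)^n$. Hence $\Pr(Z_t\ge z_0+n)\le e^{-\gamma n^2+O(n)}$ for all $t$. With $n=\lceil\Gamma\sqrt{\log t}\,\rceil$ and $\gamma\Gamma^2>1$, this is summable in $t$. Borel–Cantelli gives $\limsup_t Z_t/\sqrt{\log t}\le\gamma^{-1/2}$, and the same bound follows for $M_t$.

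It remains to prove (5). Fix $\varepsilon\in(0,1)$.

*General graphs.* Fix $0<\lambda_0<\log(1/\alpha)$. There is a constant $C$ such that any path is active at age $\ell$ with probability at most $Ce^{-\lambda_0\ell}$. The paths are independent, so $\Pr(E_J)\le C^ne^{-\lambda_0\sum_i\ell_i}$.

At most $\nu\ell+N$ pairs of $J$ have age at most $\ell$. The $i$-th smallest age is therefore at least $(i-N)/\nu$, and $\sum_i\ell_i\ge n^2/(2\nu)-O(n)$. Thus (5) holds with $\gamma=(1-\varepsilon)\lambda_0/(2\nu)$ and $\lambda=\varepsilon\lambda_0$. Let $\varepsilon\downarrow0$ and $\lambda_0\uparrow\log(1/\alpha)$.

*The uniform walk.* Order $J$ so that $s_1\le\dots\le s_n$. Define
$$W_i=[s_i-A,s_i],\qquad F_s=\{u_i:s\in W_i\},\qquad n_s=\#\{i:s_i<s\}.$$
Windows at the same node are disjoint, so the size $k_s$ of $F_s$ is the number of windows containing $s$.

On $E_J$, whenever $s_i<s<t$, path $i$ is outside $F_s$ in slot $s$ and is not terminated in that slot. Given its past, a forwarded path does this with probability $e^{-g(k_s)}$, where $g(k)=\log\frac N{N-k-\zeta}$. Hence
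$$\Pr(E_J)\le\exp\Big(-\sum_{s<t}n_s\,g(k_s)\Big),$$
with $0\cdot\infty=0$.

For $0\le k\le N-1$, we have $g(k)\ge(1-\varepsilon)\kappa k+\varepsilon g(0)$. Also $\sum_{s<t}n_s\ge\sum_i\ell_i-n$. At most $N$ of the times $s_i$ lie in $W_j$, so $n_s\ge j-N$ for $s\in W_j$. Therefore
$$\sum_{s<t}k_sn_s\ \ge\ \sum_{j=1}^n\sum_{s\in W_j}n_s-Nn\ \ge\ \frac{an^2}2-O(n).$$
Thus (5) holds with $\gamma=(1-\varepsilon)a\kappa/2$ and $\lambda=\varepsilon g(0)>0$. Let $\varepsilon\downarrow0$.

### C. Lower Bounds in Parts (b) and (c)

We choose a set $S\subseteq\mathcal B$ of size $k$, a number $p\in(0,1)$, and a notion of a *safe* RW.

- For (b), let $S=\{u_0\}$, where $u_0$ is a leaf of a spanning tree of the benign subgraph. By Assumption 1, every benign node has a neighbor in $\mathcal B\setminus S$. A RW is safe in a slot if it is in $\mathcal B\setminus S$. A RW forwarded from a benign node is safe in the next slot with probability at least $p=p_{\min}$.
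- For (c), let $k$ attain the minimum defining $\kappa$, and let $S$ be any $k$ benign nodes. A RW is safe in a slot if it is outside $S$ and is not terminated in that slot. We reveal its termination coin on arrival. A forwarded RW is safe in the next slot with probability $p=(N-k-\zeta)/N$.

Put $\gamma=a\log(1/p)/(2k)$. In both cases, $\gamma^{-1/2}$ is the claimed lower bound.

Condition on any history up to the creations of a slot $t_0$, with $Z_{t_0}<n$. Require that all RWs at Pac-Man nodes in slot $t_0$ be terminated. This has probability at least $e^{-O(n)}$. Then, until the first slot $t_1$ with $Z_{t_1}\ge n$, require at each step that

1. every forwarded RW is safe in the next slot, and
2. every late node of $S$ creates.

Given the earlier requirements, the step from $t$ to $t+1$ meets these with probability at least $p^{Z_t}q^k$.

While the requirements hold, no RW arrives in $S$, and $Z_t$ is nondecreasing from slot $t_0+1$ on. Each node of $S$ creates at least once in any $a$ consecutive slots. So the population rises by at least $k$ every $a$ slots, and $t_1\le t_0+an+1$. Counting backward from $Z_{t_1-1}<n$ gives
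$$\sum_{t=t_0}^{t_1-1}Z_t\le n+a\sum_{i\ge0}\max\{n-ki,0\}\le\frac{an^2}{2k}+O(n).$$

The probability of meeting all the requirements is the mean of the product of the stepwise probabilities, under the law in which each step is conditioned to meet them. By the last display, this product is always at least $e^{-\gamma n^2-O(n)}$. So, from any history, the population reaches $n$ within $an+1$ slots with at least this probability. Consequently,
$$\Pr(M_t<n)\le\big(1-e^{-\gamma n^2-O(n)}\big)^{\lfloor t/(an+1)\rfloor}.$$

For $n=\lfloor(1-\varepsilon)\sqrt{(\log t)/\gamma}\rfloor$ and large $t$, the right side is at most $\exp(-t^{\varepsilon/2})$. Borel–Cantelli and $\varepsilon\downarrow0$ give $\liminf_tM_t/\sqrt{\log t}\ge\gamma^{-1/2}$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 2 (Barriers).** *Let $f$ be excessive, and let $\sigma_f(u)=qe^{-f(u)}\mathbf 1\{u\in\mathcal B\}$. For all $t$,*
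$$\mathbb E[\eta_t]\le\eta_0Q^t+f+w+\sigma_fG, \tag{6}$$
$$\mathbb E[\eta_t]\le\eta_0Q^t+2f+e\,\sigma_fG. \tag{7}$$

*Proof.* For (6), mark a creation at $(u,t)$ exactly when $m_t^-(u)\le f(u)$. If $m_{t-1}\le f+w$, then $m_t^-\le(f+w)Q\le f+w$. At a marked creation, $m_t(u)\le f(u)+1$. So $m_t\le f+w$ for all $t$. An unmarked creation requires $\Lambda_t(u)>f(u)$, which by Lemma 1(ii) has probability at most $\sigma_f(u)$. Apply Lemma 1(iii).

For (7), mark exactly when $f(u)\ge1$ and $m_t^-(u)\le f(u)$. The same induction gives $m_t\le2f$. If $f(u)\ge1$, an unmarked creation has probability at most $\sigma_f(u)$, as before. If $u\in\mathcal B$ and $f(u)<1$, it has probability at most $q\le e\,\sigma_f(u)$. ∎

We use the identity $|\sigma G|=\sum_u\sigma(u)H_u$ and the bound $|\eta_0Q^t|\le z_0$.

*Part (a).* Apply (6) with $f=cw$, where $c\ge0$. Then
$$\mathbb E[Z_t]\le z_0+(c+1)N_\pi+qe^{-c}\sum_{u\in\mathcal B}H_u .$$
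Take $c=\log^+\big(q\sum_{u\in\mathcal B}H_u/N_\pi\big)$.

*Part (b).* By Definition 1, $T_u=1+\sum_vP_{uv}(1-\zeta_v)T_v$. Since $P$ is symmetric, this reads $T=\mathbf 1+TQ$, so $T$ is excessive.

The columns of $Q$ sum to at most $1$. The function $x\mapsto\log(1+qx)$ is concave, increasing and zero at $0$. Jensen's inequality therefore gives
$$(\varphi Q)(u)\le\log\big(1+q(TQ)(u)\big)\le\varphi_u .$$
So $\varphi$ is excessive. For $u\in\mathcal B$, using $q\le1\le T_u$ and $\frac x{1+x}\le\log(1+x)$,
$$qe^{-\varphi_u}H_u=\frac{q+qT_u}{1+qT_u}\le\min\{1,\,2\varphi_u\}. \tag{8}$$
Now (6) and (7) with $f=\varphi$ give
$$\mathbb E[Z_t]\le|\eta_0Q^t|+\min\{\Phi+2N,\ (2+2e)\Phi\}, \tag{9}$$
and $2+2e<8$.

*Part (c).* Lifetimes can only increase if we keep just one Pac-Man, with $\zeta_v=\zeta$. By (1) and part (b), it suffices to show that the hitting times of $P$ are at most $6N^2$. The order $N^2$ is due to [8], and we recall the argument to fix the constant.

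Give each pair $xy$, including loops, the conductance $P_{xy}$. By the commute time identity [9, Chapter 10], the commute time between two nodes is $N$ times their effective resistance. That resistance is at most the sum of $\max\{\deg x,\deg y\}$ over the edges of a shortest path. This is at most twice the sum of the degrees along the path. Each node is adjacent to at most three nodes of a shortest path, so the resistance is at most $6N$. ∎

## Appendix D: Proof of Theorem 3

### A. A Comparison Principle

**Lemma 3.** *Equation (2) has a unique nonnegative solution. For every excessive $f$ and every $c\ge0$,*
$$\rho\le f+cw+e^{-c}\Psi(f)G .$$

*Proof.* The continuous map $f\mapsto\Psi(f)G$ sends the box $\{0\le f\le\Psi(0)G\}$ into itself. By Brouwer's theorem it has a fixed point, which solves (2).

Suppose a vector $y$ satisfies $y(u)\le(yQ)(u)$ wherever $y(u)>0$. Its positive part then obeys $y^+\le y^+Q\le\dots\le y^+Q^k\to0$, so $y\le0$. Since $\Psi$ is entrywise nonincreasing, this applies to the difference of two solutions and proves uniqueness.

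Now take $y=\rho-f-cw-e^{-c}\Psi(f)G$. Since $f+cw$ is excessive,
$$y-yQ\le\Psi(\rho)-e^{-c}\Psi(f).$$
Where $y(u)>0$, we have $\rho(u)>f(u)+c$. Because $R_u\ge1$, the right side is nonpositive there. Hence $y\le0$. ∎

### B. Proof of Part (a)

Apply (7) with $f=a\rho$. Since $R_u\le a$, we have $\sigma_f\le\Psi(\rho)$, and so $\sigma_fG\le\rho$. ∎

### C. Proof of Part (b)

Fix $u\in\mathcal B$ and $t\ge\tau$. Write $h=h_\tau$ and $W=[t-A_u,t]$. Call a RW *old* if it is active in slot $t-\tau$. Let $E_t$ be the event that no old RW is at $u$ during $W$.

Given the history up to slot $t-\tau$, the old RWs visit $u$ during $W$ independently, with probabilities $p_j\le h$. For $0\le x\le h$, we have $1-x\ge e^{-x/(1-h)}$.

The mean of $\sum_jp_j$ is at most the expected number of distinct RWs, old or not, that are at $u$ during $W$. Counting each at its last visit in $W$, this number is $\sum_kr_k(u)\mathbb E[\eta_{t-k}(u)]$. Jensen's inequality gives
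$$\Pr(E_t)\ge\exp\Big(-\frac1{1-h}\sum_{k=0}^{A_u}r_k(u)\,\mathbb E[\eta_{t-k}(u)]\Big). \tag{10}$$

On $E_t$, either $u$ is late in slot $t$, or a RW created after slot $t-\tau$ is at $u$ during $W$. The probability that $u$ is late is $\beta_t(u)/q$. A union bound over the slot of the visit and the age of the visitor gives
$$q\Pr(E_t)\le\beta_t(u)+q\sum_{k=0}^{A_u}\sum_{j=0}^{\tau-1}(\beta_{t-k-j}Q^j)(u). \tag{11}$$

We now average over $t$ along the subsequence that defines $\bar\eta$. All terms are bounded, by part (a), so fixed time shifts do not change the limits. By (3), the averages of $\beta_t$ converge to $\bar\beta=\bar\eta-\bar\eta Q\ge0$. Thus $\bar\eta$ is excessive and $\bar\eta=\bar\beta G$.

Put $f=\bar\eta/(1-h)$. Combining (10) and (11), and applying Jensen's inequality to the time average, we obtain
$$\Psi(f)\le\bar\beta+qa\sum_{j=0}^{\tau-1}\bar\beta Q^j .$$
This also holds at Pac-Man nodes, where the left side is zero.

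Multiply on the right by $G$. Since $\bar\beta Q^jG=\bar\eta Q^j\le\bar\eta$, we get $\Psi(f)G\le(1+qa\tau)\bar\eta$. Lemma 3 completes the proof. ∎

### D. Proof of Part (c)

Let $C=a\delta^{-a}$ and $f=\rho+(C+\log(1/\varepsilon))w$, which is excessive. Mark a creation at $(u,t)$ exactly when $m_t^-(u)\le f(u)$.

As in Lemma 2, the deficit $D_s=f+w-m_s$ is nonnegative for all $s$. With $y=(f+w)-(f+w)Q\ge0$, it satisfies
$$D_s=D_{s-1}Q+y-b_s,\qquad s\ge1. \tag{12}$$

Suppose that $u\in\mathcal B$, $t\ge a_u$ and $m_t^-(u)>f(u)$. For $1\le k\le a_u$, put $d_k=(D_{t-k}Q)(u)/w(u)$. Then
$$d_1w(u)+y(u)=f(u)+w(u)-m_t^-(u)<w(u).$$
Hence $d_1<1$ and $y(u)<w(u)$.

Let $1\le k\le A_u$. By (12), $D_{t-k}\ge D_{t-k-1}Q-w$. Multiply by $Q$ and evaluate at $u$. Assumption 2, $D_{t-k-1}\ge0$ and $wQ\le w$ give
$$d_k\ge\delta d_{k+1}-1 .$$
By induction, $d_{k+1}\le(k+1)\delta^{-k}\le C$. Using (12) again,
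$$D_{t-k}(u)\le d_{k+1}w(u)+y(u)\le(C+1)w(u).$$
Therefore
$$m_{t-k}(u)\ge f(u)-Cw(u)\ge\rho(u)+\log(1/\varepsilon).$$

The same lower bound holds for $m_t^-(u)$. So every unmarked creation at $(u,t)$ satisfies $\Lambda_t(u)\ge R_u\rho(u)+\log(1/\varepsilon)$. By Lemma 1(ii), it has probability at most $\varepsilon\Psi(\rho)(u)$. Lemma 1(iii) now gives $\mathbb E[\eta_t]\le\eta_0Q^t+f+w+\varepsilon\rho$. ∎

## Appendix E: Proof of Corollary 1

Here $P$ is symmetric, $w=\mathbf 1$ and $a=A+1$. We choose the limit point $\bar\eta$ so that $|\bar\eta|=\underline Z$.

### A. Dispersion on Regular Graphs

We use the following case of [10, Theorem 2]: the lazy walk $L$ on a connected regular graph with $N$ nodes satisfies $(L^t)_{xx}\le1/N+10/\sqrt{t+1}$ for all $x$ and all $t\ge0$.

For the simple walk $P$, the sequence $(P^{2i})_{xx}$ is nonincreasing, by the spectral theorem. Moreover, $L^{2j}$ is the average of $P^i$ over a binomial$(2j,\frac12)$ index $i$, which is even with probability $1/2$ when $j\ge1$. Hence $(P^{2j})_{xx}\le2(L^{2j})_{xx}$.

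For each of the three walks, Cauchy–Schwarz shows that the largest entry of $P^{2j}$ is on the diagonal. The largest entry of $P^i$ is nonincreasing in $i$. Thus, for $j\ge1$,
$$h_{a+2j}\le a\Big(\frac2N+\frac{20}{\sqrt{2j+1}}\Big). \tag{13}$$
For each $\varepsilon>0$, there is therefore a $\tau=\tau(A,\varepsilon)$ with $h_\tau\le\varepsilon$ for all large $N$.

### B. The Mass of the Profile

For $x,z\ge0$, we have $\log(1+x)\le z+\log(1+xe^{-z})\le z+xe^{-z}$. Take $z=R_u\rho(u)$ and $x=\varepsilon qH_u$, where $\varepsilon\in(0,1]$. Dividing by $R_u\ge1$ gives, for $u\in\mathcal B$,
$$\rho(u)+\varepsilon qH_ue^{-R_u\rho(u)}\ge\frac{\log(1+\varepsilon qH_u)}{R_u}\ge\frac{\varphi_u}{R_u}-\log\frac1\varepsilon .$$
Since $|\rho|=\sum_{u\in\mathcal B}qH_ue^{-R_u\rho(u)}$, summing yields
$$(1+\varepsilon)|\rho|\ge\sum_{u\in\mathcal B}\frac{\varphi_u}{R_u}-N\log\frac1\varepsilon. \tag{14}$$

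In the other direction, suppose $R_u\ge R>0$ for all $u\in\mathcal B$. Lemma 3 with $f=\varphi/R$ and $c=0$, together with (8), gives
$$|\rho|\le\Phi/R+N. \tag{15}$$

We also need to know that no single node dominates $\Phi$. Laziness doubles hitting times between distinct nodes, so (1) and Appendix C give $1/\zeta\le T_u\le13N^2/\zeta$ for all $u$. Hence $\varphi_u\le\varphi_v+\log(13N^2)$ for all $u,v$, and
$$\max_u\varphi_u\le\Phi/N+\log(13N^2). \tag{16}$$
Finally, $T_1=N/\zeta\le2\sum_{u\in\mathcal B}T_u$. Subadditivity of $\log(1+x)$ then gives
$$\Phi\le3\sum_{u\in\mathcal B}\varphi_u. \tag{17}$$

### C. Proof of the Three Parts

*Part (a).* The upper bounds follow from (9) and $|\eta_0Q^t|\to0$.

For the lower bounds, use (13) to fix $\tau=\tau(A)$ with $h_\tau\le1/2$. Theorem 3(b) with $c=0$, (14) with $\varepsilon=1$, and (17) give
$$\underline Z\ge\frac{|\rho|}{3+a\tau}\ge\frac{\Phi}{6a(3+a\tau)} .$$
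Also $\bar Z^\star\ge\max\{z_0,\underline Z\}$.

It remains to estimate $\Phi$. From a uniform start, the chain visits node $1$ at some time in $[1,N/4]$ with probability at most $1/4$. For at least half of the starting nodes, this probability is therefore at most $1/2$. These nodes have $K_u\ge N/8$, so $T_u\ge N/(8\zeta)$ by (1). Thus
$$\frac N2\log\Big(1+\frac{qN}{8\zeta}\Big)\le\Phi\le N\log\Big(1+\frac{13N^2}\zeta\Big).$$
Both sides are $\Theta(N\log(N/\zeta))$ when $q$ is bounded away from $0$.

*Part (b).* The upper bound is Theorem 2(b).

For the lower bound, fix $\varepsilon\in(0,1)$ and choose $\tau=\tau(A,\varepsilon)$ with $h_\tau\le\varepsilon$. Theorem 3(b) with $c=\log((1+a\tau)/\varepsilon)$ gives
$$|\rho|\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)\underline Z+cN .$$
Combine this with (14), use $N=o(\Phi)$, and then let $\varepsilon\downarrow0$. We obtain
$$\underline Z\ge\sum_{u\in\mathcal B}\frac{\varphi_u}{R_u}-o(\Phi). \tag{18}$$
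By (16), $\max_u\varphi_u=o(\Phi)$. Since $R_u\le a$, the claim follows.

*Part (c).* Let $r_k^0$ be the probability that the chain $P$, without termination, does not return to its starting node within $k$ steps. Under the hypotheses, it does not depend on the starting node for $k\le A$. Counting each visited node at its last visit gives $R=\sum_{k=0}^Ar_k^0\ge1$.

Termination can only prevent returns, so $r_k(u)\ge r_k^0$. For $k\le A$, the difference is at most the probability of visiting node $1$ within $A$ steps, hence at most $\sum_{i=1}^A(P^i)_{u1}$. The columns of $P^i$ sum to $1$. Therefore
$$R_u\ge R,\qquad \sum_{u\in\mathcal B}(R_u-R)\le A^2 .$$
Since $1/R-1/R_u\le R_u-R$, (18) and (16) give
$$\underline Z\ge\frac\Phi R-(1+A^2)\max_u\varphi_u-o(\Phi)=(1-o(1))\frac\Phi R .$$

Assumption 2 holds with $\delta=1/2$. For each fixed $\varepsilon\in(0,1]$, Theorem 3(c) and (15) give
$$\bar Z^\star\le z_0+(1+\varepsilon)\frac\Phi R+O(N).$$
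Since $z_0+N=o(\Phi)$ and $\varepsilon$ is arbitrary, $\bar Z^\star\le(1+o(1))\Phi/R$. ∎
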